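# Testing monotonicity of noise-stable functions takes $\tilde\Theta(n^{1/3})$ adaptive queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $f\colon\{0,1\}^n\to\{0,1\}$ and $\varepsilon>0$, let $\kappa$ be the least $k$ such that resampling each bit of a random input with probability $1/k$ changes $f$ with probability at most $\varepsilon/8$. We give an adaptive one-sided $\varepsilon$-tester for monotonicity that makes $\tilde O((n^{1/3}+\kappa)/\varepsilon^2)$ queries in expectation. For small constant $\varepsilon$, we show that $\tilde\Omega(n^{1/3})$ queries are necessary even when $f$ is promised to lie within an arbitrarily small constant distance of a halfspace. This determines the exponent for noise-stable functions, and shows that the polylogarithmic query complexity known for exact halfspaces is not robust. The same method gives an $\tilde\Omega(n^{1/8})$ lower bound for depth-two threshold circuits with at most $\sqrt n$ gates.

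## 1 Introduction

An *$\varepsilon$-tester for monotonicity* queries an unknown function $f\colon\{0,1\}^n\to\{0,1\}$. With probability at least $2/3$, it must accept if $f$ is monotone and reject if $f$ is $\varepsilon$-far from monotone. Goldreich et al. [GGL+00] gave a tester with $O(n/\varepsilon)$ queries, and Khot, Minzer and Safra [KMS18] gave one with $\tilde O(\sqrt n/\varepsilon^2)$ queries. Both are non-adaptive and never reject a monotone function. Non-adaptive testers need $n^{1/2-c}$ queries, for any constant $c>0$ and a suitable constant $\varepsilon$, even on halfspaces [CDST15]. Following [BB16, CWX17], the same bound was proved for adaptive testers on general functions [CCC+25].

Adaptivity can nevertheless help a great deal on structured inputs. Extending a result of Belovs and Blais [BB16], Chen, Servedio, Tan and Waingarten [CSTW17] showed that $\mathrm{poly}(\log n,1/\varepsilon)$ adaptive queries suffice for halfspaces. Chakrabarty and Seshadhri [CS19] showed that $I\cdot\mathrm{poly}(\log n,1/\varepsilon)$ suffice for functions of total influence at most $I$.

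**The role of the promise.** Both of these promises can be destroyed by changing a vanishing fraction of the values of $f$. For a function that agrees with a halfspace on $99.99\%$ of its inputs, we know of no earlier bound better than $\tilde O(\sqrt n)$. Does the advantage of adaptivity survive such changes, and how much of it survives?

We answer this in terms of noise stability. Let $\mathrm{NS}_\delta(f)$ be the probability that $f$ changes value when each bit of a uniform input is resampled with probability $\delta$, and define
$$\kappa_\varepsilon(f)=\min\{k\in\mathbb Z_{\ge1}:\ \mathrm{NS}_{1/k}(f)\le\varepsilon/8\}.$$
Every monotone function has $\kappa_\varepsilon(f)=O(\sqrt n/\varepsilon)$. Every function that is $\varepsilon/32$-close to a halfspace has $\kappa_\varepsilon(f)=O(1/\varepsilon^2)$. Throughout, tildes hide factors polylogarithmic in $n/\varepsilon$.

**Theorem 1.1 (Main).** *There is an adaptive algorithm that, given $\varepsilon>0$ and query access to an arbitrary $f\colon\{0,1\}^n\to\{0,1\}$, makes*
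$$\tilde O\big((n^{1/3}+\min\{\kappa_\varepsilon(f),\sqrt n\})/\varepsilon^2\big)$$
*queries in expectation, and*

- *always accepts if $f$ is monotone;*
- *rejects with probability at least $2/3$ if $f$ is $\varepsilon$-far from monotone.*

*If a bound $k\ge\kappa_\varepsilon(f)$ is given, then $\tilde O((n^{1/3}+k)/\varepsilon^2)$ queries suffice in the worst case.*

For constant $\varepsilon$, adaptivity therefore saves a polynomial factor over $\sqrt n$ on every function with $\kappa_\varepsilon(f)\le n^{1/2-\Omega(1)}$. The term $n^{1/3}$ is necessary, even close to halfspaces. All lower bounds below apply to adaptive testers with two-sided error.

**Theorem 1.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $\eta=\eta(n)\in(0,1]$, any $\varepsilon_0$-tester for monotonicity of functions promised to be $\eta$-close to a halfspace makes $\Omega((\eta^4n)^{1/3}/\log^{14}n)$ queries.*

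In particular, for constant $\varepsilon\le\varepsilon_0$ and constant $0<\eta\le\varepsilon/32$, the query complexity under this promise is $\tilde\Theta(n^{1/3})$. Together with [CCC+25], we find that both terms in Theorem 1.1 are essentially optimal.

**Corollary 1.3.** *For every $c>0$ there are constants $\varepsilon,k_0>0$ such that, for $k_0\le k\le\sqrt n$, any $\varepsilon$-tester for monotonicity of functions with $\kappa_\varepsilon(f)\le k$ makes $\tilde\Omega(n^{1/3})+\Omega(k^{1-c})$ queries.*

The polylogarithmic bound of [CSTW17] also fails as soon as one allows a halfspace of halfspaces.

**Theorem 1.4.** *Any $\varepsilon_0$-tester for monotonicity of functions computed by depth-two threshold circuits with at most $\sqrt n$ gates and real weights makes $\Omega(n^{1/8}/\log^9n)$ queries.*

### 1.1 A high-level overview of the algorithm

A noise-stable function $f$ is close to a smoothed version $g$ of itself. If $f$ is far from monotone, then so is $g$, and the negative part of the gradient of $g$ must be large. There are two cases.

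If the negative part is carried by at most $n^{1/3}$ coordinates, random samples from a subcube identify one of them. We then test edges in that direction.

If it is spread over more coordinates, then $f$ has many anti-monotone edges. We use a probe that effectively examines $\sqrt n$ edges at a random vertex, at polylogarithmic average cost. This succeeds unless the anti-monotone edges are concentrated on a few vertices of very high degree. To handle that possibility, we include a rounding step in the definition of $g$. It ensures that the relevant high-degree vertices lie where $f$ has large local variance, and adaptivity lets us direct our probes there.

### 1.2 An overview of the lower bounds

We start with a halfspace on about $n^{1/3}$ secret variables and add a small random monotone function, the *mask*, to its linear form. The mask has independent Gaussian coefficients. Suppose that, on the queried points, $x_i$ can be reproduced by a small shift of these coefficients. Then the acceptance probability is almost a low-degree polynomial in the weight of $x_i$, so matching moments conceals the sign of that weight. The main work is to build masks for which almost every coordinate has this property, on every branch of the algorithm.

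### 1.3 Relation to previous work

The upper bound uses the robust directed isoperimetric inequality of [KMS18], as sharpened in [PRW20]. Our probe builds on the path tester and the notion of persistence from [KMS18, CS19]. Assigning edges to endpoints by a local statistic also appears in [PRW20], and passing to level sets is standard in $L_1$ testing [BRY14]. For constant $\varepsilon$, the bound of [CS19] is better than ours when $I\ll n^{1/3}$. Ours is at least as good, up to logarithms, when $I\ge n^{1/3}$.

Earlier polynomial adaptive lower bounds [BB16, CWX17, CCC+25] use highly noise-sensitive functions built from exponentially many random terms. In particular, the $\tilde\Omega(n^{1/3})$ bound of [CWX17] does not apply under our promises. We borrow random terms from [Tal96, BB16], truncation to the middle layers from [BB16], and moment-matched weights from [CDST15]. Matching logarithmically many moments is familiar from statistical estimation [WY19], and Lemma 6.6 uses a determinant argument from online row sampling [CMP16]. The main new ingredients are the dichotomy in Lemma 3.2 and the masks in Section 6.

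### 1.4 Organization

Section 2 gives background. Section 3 proves the structural dichotomy, and Section 4 develops a subroutine for each of its cases. Section 5 proves Theorem 1.1. Section 6 proves the lower bounds.

## 2 Background

Logarithms are base 2, and $n$ is sufficiently large. Unspecified expectations are over uniform points. We write $|x|$ for the Hamming weight of $x$, $x^{\oplus i}$ for $x$ with bit $i$ flipped, and $x^{i\to b}$ for $x$ with bit $i$ set to $b$. Inequalities and minima of vectors are coordinatewise.

For $g,g'\colon\{0,1\}^n\to[0,1]$, let $\mathrm{dist}(g,g')=\mathbf E|g-g'|$. Let $\mathrm{dist}(g,\mathrm{Mono})$ be the least distance from $g$ to a monotone $[0,1]$-valued function. For Boolean $g$ this is the usual distance to monotonicity, as one sees by rounding at a random threshold.

A *violation* is a pair $x\le y$ with $f(x)>f(y)$. It is an *anti-monotone edge* if $x$ and $y$ differ in one bit. A *halfspace* is a function $\mathbf 1[w\cdot x\ge\theta]$.

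### 2.1 Noise and derivatives

Let $N_\delta(z)$ be the distribution obtained by independently resampling each bit of $z$ with probability $\delta$. Let $T_\delta g(z)=\mathbf E_{x\sim N_\delta(z)}g(x)$. For Boolean $f$, we have $\mathrm{NS}_\delta(f)=\mathrm{dist}(f,T_\delta f)$, and this quantity is non-decreasing in $\delta$.

Put $\partial_ig(x)=g(x^{i\to1})-g(x^{i\to0})$, and let $\nabla^-g$ be the vector with entries $\nabla_i^-g=\max\{0,-\partial_ig\}$. Since $\partial_iT_\delta g=(1-\delta)T_\delta\partial_ig$,
$$\nabla^-T_\delta g\le T_\delta\nabla^-g.\tag{1}$$

**Fact 2.1.** *For Boolean $f$ and every $z$, we have $\|\nabla^-T_\delta f(z)\|_2\le\delta^{-1/2}$.*

*Proof.* Under $N_\delta(z)$ the bits are independent, each with variance $\sigma^2\ge\delta/4$. The inner product of $f$ with the standardized $i$th bit is $\sigma T_\delta\partial_if(z)$. By Bessel's inequality, $\sigma^2\sum_i(T_\delta\partial_if(z))^2\le1/4$. ∎

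### 2.2 Useful results from prior work

A monotone function of $m$ variables has total influence at most $\sqrt m$, and hence $\mathrm{NS}_\delta\le\delta\sqrt m/2$. Every halfspace has $\mathrm{NS}_\delta=O(\sqrt\delta)$ [Per04], so a function $\eta$-close to a halfspace has $\mathrm{NS}_\delta\le2\eta+O(\sqrt\delta)$. These facts give the bounds on $\kappa_\varepsilon$ stated in the introduction.

**Theorem 2.2** ([KMS18]; [PRW20, Theorem 2.9]). *Assign each anti-monotone edge of a Boolean function $f$ to one of its endpoints, arbitrarily, and let $\deg(x)$ count the edges assigned to $x$. Then $\mathbf E\sqrt{\deg(x)}=\Omega(\mathrm{dist}(f,\mathrm{Mono}))$.*

**Lemma 2.3** (a special case of [CSTW17, Lemma 3.3]). *For every $\lambda>0$ there are $\tau,\varepsilon>0$ with the following property. Suppose a halfspace with weights $w$ takes each value with probability at least $\lambda$, and that $\|w\|_\infty\le\tau\|w\|_2$ and $\sum_{w_i<0}w_i^2\ge\lambda\|w\|_2^2$. Then it is $\varepsilon$-far from monotone.*

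**Theorem 2.4** ([CCC+25, Theorem 1]). *For every $c>0$ there is $\varepsilon_c>0$ such that $\varepsilon_c$-testing monotonicity of $m$-variable functions requires $\Omega(m^{1/2-c})$ queries.*

We use the Berry–Esseen theorem in the following form. A sum of independent variables, each bounded by $b$ in absolute value and with total variance $\sigma^2$, has Kolmogorov distance $O(b/\sigma)$ from the Gaussian with the same mean and variance.

## 3 New structural results

### 3.1 Covers of the negative gradient

A map $A\colon\{0,1\}^n\to\mathbb R_{\ge0}^n$ *covers* $g$ if
$$\nabla_i^-g(x)\le A_i(x)+A_i(x^{\oplus i})\qquad\text{for all }x,i.$$
We need two observations about such a map. First, $T_\delta A$ covers $T_\delta g$, by (1). Second, $\min\{\nabla_i^-g,2A_i\}$ equals $\nabla_i^-g$ at some endpoint of every edge in direction $i$. In particular, $\min\{\nabla^-g,2A\}$ covers $g$.

For $s\in[n]$, let $\|a\|_{(s)}$ be the sum of the $s$ largest absolute entries of $a$, divided by $\sqrt s$. This is a norm, it is monotone on nonnegative vectors, and
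$$\|a\|_{(s)}\le\min\{\|a\|_2,\ \|a\|_1/\sqrt s\}.\tag{2}$$

**Lemma 3.1.** *If $A$ covers $g\colon\{0,1\}^n\to[0,1]$, then $\mathbf E\|A\|_{(s)}=\Omega(\mathrm{dist}(g,\mathrm{Mono})/\log n)$ for some $s\in[n]$.*

*Proof.* Let $g_\theta=\mathbf 1[g>\theta]$. Averaging closest monotone functions over $\theta$ gives
$$\mathrm{dist}(g,\mathrm{Mono})\le\int_0^1\mathrm{dist}(g_\theta,\mathrm{Mono})\,d\theta.$$
Assign each edge in direction $i$ to an endpoint with the larger value of $A_i$. If an edge assigned to $x$ is anti-monotone for $g_\theta$, then $|g(x)-\theta|\le\nabla_i^-g(x)\le2A_i(x)$. Theorem 2.2 therefore gives
$$\mathrm{dist}(g,\mathrm{Mono})\le O(1)\cdot\mathbf E\int_0^\infty\sqrt{\#\{i:A_i(x)\ge r\}}\,dr.$$
If $a_1\ge\dots\ge a_n$ are the entries of $A(x)$, the integral equals $\sum_ja_j(\sqrt j-\sqrt{j-1})$. The terms with $s\le j<2s$ contribute at most $a_s\sqrt s\le\|A(x)\|_{(s)}$. Sum over powers of two $s\le n$. ∎

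### 3.2 A dichotomy for noise-stable functions

Fix a Boolean function $f$, a number $\varepsilon\ge1/n$, and an integer $1\le k\le\sqrt n$. Let $\delta=1/k$, and let $\beta$ be the power of two in $[n^{-2/3},2n^{-2/3})$. Define
$$u=T_\beta f,\qquad v=u(1-u),\qquad h=3u^2-2u^3,\qquad g=T_\delta h.$$
Thus $h(z)$ is the expected majority of three independent values of $f$ under $N_\beta(z)$. Two such values differ with probability $2v(z)$.

Fix any assignment of the anti-monotone edges of $f$ to endpoints, with degrees $\deg(x)$. Let $\mathcal D$ consist of the numbers $2^jn^{2/3}\le n$ with integer $j\ge0$. For $d\in\mathcal D$, put
$$m_d=\lceil\sqrt d/n^{1/3}\rceil,\qquad\pi_d(z)=\Pr_{x\sim N_\beta(z)}[d\le\deg(x)<2d].$$
Finally, put
$$r_0=\mathbf E\min\{1,\deg(x)/\sqrt n\},\qquad r_d=\mathbf E\big[v(z)\min\{1,m_d\pi_d(z)\}\big].$$

**Lemma 3.2.** *If $f$ is $\varepsilon$-far from monotone and $\mathrm{NS}_\delta(f)\le\varepsilon/4$, then at least one of the following holds:*

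1. *$\mathbf E\|\nabla^-g\|_{(s)}=\Omega(\varepsilon/\log n)$ for some $s\le n^{1/3}$;*
2. *$r_d=\Omega(\varepsilon/(n^{1/3}\log^2n))$ for some $d\in\{0\}\cup\mathcal D$.*

*Proof.* The map $y\mapsto3y^2-2y^3$ fixes 0 and 1, and its derivative on $[0,1]$ is $6y(1-y)\in[0,3/2]$. Since $\beta\le\delta$,
$$\mathrm{dist}(f,g)\le\mathrm{NS}_\delta(f)+\mathrm{dist}(f,h)\le\mathrm{NS}_\delta(f)+\tfrac32\mathrm{NS}_\beta(f)\le5\varepsilon/8.$$
So $g$ is $3\varepsilon/8$-far from monotone.

Let $V_i(x)$ indicate that the edge at $x$ in direction $i$ is anti-monotone and assigned to $x$. Then $V$ covers $f$, so $A=T_\beta V$ covers $u$. Put $a=\min\{\nabla^-u,2A\}$.

Every edge in direction $i$ has an endpoint $z$ with $a_i(z)=\nabla_i^-u(z)$. The function $y(1-y)$ is 1-Lipschitz on $[0,1]$, so at that endpoint the mean value theorem gives $\nabla_i^-h\le6a_i(v+a_i)$. Hence the map $B$ with entries
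$$B_i=6a_i(v+a_i)$$
covers $h$, and $\min\{\nabla^-g,2T_\delta B\}$ covers $g$.

Apply Lemma 3.1 to this last cover. If the resulting $s$ is at most $n^{1/3}$, case 1 holds. Otherwise $s>n^{1/3}$, and convexity of the norm gives
$$\mathbf E\|B\|_{(s)}=\Omega(\varepsilon/\log n).\tag{3}$$

We now bound this expectation from above. Write $V=V^0+\sum_{d\in\mathcal D}V^d$, where $V^0$ is supported on vertices of degree less than $n^{2/3}$ and $V^d$ on those of degree in $[d,2d)$. Let $A^0=T_\beta V^0$ and $A^d=T_\beta V^d$. Put $a^d=\min\{\nabla^-u,2A^d\}$ and $\pi=\sum_{d\in\mathcal D}\pi_d$. Since $A_i^d\le\pi_d$ and $a_i\le1$,
$$a_i\le2A_i^0+\sum_{d\in\mathcal D}a_i^d,\qquad a_i^2\le2a_iA_i\le2A_i^0+2\pi\nabla_i^-u.$$
Fact 2.1 gives $\|\nabla^-u\|_2\le n^{1/3}$. Also $\|A^d\|_2\le\pi_d\sqrt{2d}$, so $\|a^d\|_2\le3n^{1/3}\min\{1,m_d\pi_d\}$. By (2), at every point,
$$\|B\|_{(s)}=O\Big(\|A^0\|_{(s)}+n^{1/3}\pi+n^{1/3}\sum_{d\in\mathcal D}v\min\{1,m_d\pi_d\}\Big).$$
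We have $\mathbf E\pi=\Pr[\deg(x)\ge n^{2/3}]\le r_0$. By (2) and $s>n^{1/3}$,
$$\|V^0(x)\|_{(s)}\le\min\{n^{1/3},\ \deg(x)/n^{1/6}\},$$
so $\mathbf E\|A^0\|_{(s)}\le n^{1/3}r_0$. Altogether,
$$\mathbf E\|B\|_{(s)}=O\Big(n^{1/3}\Big(r_0+\sum_{d\in\mathcal D}r_d\Big)\Big).$$
Comparing with (3) gives case 2. ∎

## 4 Algorithmic tools

### 4.1 Finding a large negative coefficient

Let $J=C(n^{1/3}+k)\log^4n/\varepsilon^2$, where $C$ is a large constant. For a point $z$ and a set $S\subseteq[n]$, let $y$ be uniform in the subcube that agrees with $z$ outside $S$. For $i\in S$, define
$$\chi_i=-\mathbf E_y\partial_ih(y)=\mathbf E_y[2(1-2y_i)h(y)].$$
Three queries to $f$ give a bit with mean $h(y)$. By Hoeffding's inequality, one sample of size $O(\log n/\alpha^2)$ therefore estimates every $\chi_i$ to within $\alpha/4$, with probability at least $1-1/n$.

> **Subroutine `Find-Negative-Coefficient`.** For each power of two $\alpha\in[J^{-1/2},1]$, repeat $\lceil10\alpha^2J\rceil$ times:
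>
> 1. Draw a uniform $z$, and put each coordinate in $S$ independently with probability $\delta$. Skip this repetition if $S$ is empty.
> 2. Estimate all $\chi_i$ to within $\alpha/4$, and let $i$ have the largest estimate.
> 3. Query $\lceil30/\alpha\rceil$ edges in direction $i$. Each is taken at a point of $N_\beta(y)$, for a fresh uniform $y$ in the subcube. Report any violation.

**Lemma 4.1.** *The subroutine makes $\tilde O(J)$ queries. In case 1 of Lemma 3.2, it finds a violation with probability at least $0.9$.*

*Proof.* Each value of $\alpha$ costs $O(J\log n)$ queries.

Suppose $\mathbf E\|\nabla^-g\|_{(s)}\ge\varepsilon'$, where $\varepsilon'=\Theta(\varepsilon/\log n)$ and $s\le n^{1/3}$. Let $U(z)$ index the $s$ largest entries of $\nabla^-g(z)$. Since $\partial_ih$ does not depend on bit $i$, we have $\nabla_i^-g(z)\le\mathbf E_S[\chi_i^+\mid i\in S]$. Hence
$$\mathbf E_{z,S}\sum_{i\in U(z)\cap S}\chi_i^+\ge\delta\varepsilon'\sqrt s.$$
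Terms smaller than $\alpha_0=\varepsilon'/(2\sqrt s)$ contribute at most half of the right side. By a Chernoff bound, $|U(z)\cap S|\le b:=6\delta s+10\log n$ except with probability $n^{-10}$. Let $\chi=\max_{i\in S}\chi_i^+\le1$, with $\chi=0$ if $S$ is empty. Then
$$\mathbf E\big[\chi\cdot\mathbf 1[\chi\ge\alpha_0]\big]\ge\delta\varepsilon'\sqrt s/(4b).$$
Among the $O(\log n)$ powers of two in $(\alpha_0/2,1]$, some $\alpha$ must satisfy $\alpha\Pr[\chi\ge\alpha]=\Omega(\delta\varepsilon'\sqrt s/(b\log n))$. Consequently
$$\alpha^2\Pr[\chi\ge\alpha]=\Omega\big(\delta\varepsilon'^2/(b\log n)\big)\ge1/J.$$

The subroutine tries this $\alpha$, and with probability at least $1-e^{-10}$ some repetition has $\chi\ge\alpha$. If the estimates in the first such repetition are accurate, its chosen coordinate satisfies
$$\alpha/2\le\chi_i\le\mathbf E_y\nabla_i^-h(y)\le\tfrac32\,\mathbf E_yT_\beta\nabla_i^-f(y).$$
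Each edge in Step 3 is then anti-monotone with probability at least $\alpha/3$. ∎

### 4.2 Probing a vertex

An *up $p$-step* changes each 0 to 1 independently with probability $p$. A *down $p$-step* changes each 1 to 0 in the same way. At a point with $f(x)=1$, we call an up step *forward* and a down step *backward*. At a point with $f(x)=0$, the names are exchanged. A forward step that changes the value of $f$ exhibits a violation.

Let $\nu_p$ and $\tau_p$ be the probabilities that a forward and a backward $p$-step, respectively, from a uniform point changes $f$.

**Lemma 4.2.** *For $p\le1/2$, we have $\tau_p\le\nu_p+2p\sqrt n$ and $\mathrm{NS}_{2p}(f)\le4\nu_p+4p\sqrt n$.*

*Proof.* Let $x^+$ and $x^-$ result from up and down steps from a uniform $x$. Then $\tau_p-\nu_p=\mathbf Ef(x^+)-\mathbf Ef(x^-)$. Each of $x^\pm$ has relative entropy at most $np^2$ nats from uniform, so Pinsker's inequality gives the first claim.

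If $y\sim N_{2p}(x)$, then $x\vee y$ is distributed as an up $p$-step from $x$, and also as one from $y$. Thus $\mathrm{NS}_{2p}(f)\le2(\tau_p+\nu_p)$. ∎

Let $\mathcal P$ be the set of powers of two in $[1/(2n),1/2]$.

> **Subroutine `Probe`$(x,d)$.** Query $f(x)$. For each $p\in\mathcal P$:
>
> 1. Query the result of a backward $p$-step from $x$. Say that $p$ *fires* if the value changes or if $p=1/2$.
> 2. If $p$ fires, query the results of $\lceil1/(pd)\rceil$ independent forward $(p/2)$-steps from $x$. Report any violation.

The number of queries is at most
$$O(\log n)+\sum_{p\text{ fires}}\frac1{pd}.\tag{4}$$
Let $p(x)$ be the least $p\in\mathcal P$ that fires at $x$ with probability at least $1/2$. From now on, assign each anti-monotone edge to an endpoint with the smaller value of $p(\cdot)$, breaking ties arbitrarily.

**Lemma 4.3.** *`Probe`$(x,d)$ finds a violation with probability $\Omega(\min\{1,\deg(x)/d\})$.*

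*Proof.* By symmetry, assume $f(x)=1$. Put $p'=p(x)/2$. Let $Z$ be the set of directions of some $\min\{\deg(x),\lfloor1/(4p')\rfloor\}$ edges assigned to $x$. A forward $p'$-step leads to $x\vee\mathbf 1_S$, where $S$ is a random set of density $p'$.

Fix $i\in Z$ and let $y=x^{\oplus i}$, so $f(y)=0$. Conditioned on $i\in S$, the point $x\vee\mathbf 1_S$ is a backward $p'$-step from $y$. It has value 0 with probability at least $1/2$, because either $p'\in\mathcal P$ and $p'<p(y)$, or $p'<1/(2n)$. The probability that $S$ contains another element of $Z$ is at most $1/4$.

The disjoint events "$S\cap Z=\{i\}$ and $f(x\vee\mathbf 1_S)=0$" thus have total probability at least $|Z|p'/4=\Omega(\min\{1,p(x)\deg(x)\})$. With probability at least $1/2$, the subroutine makes $\lceil1/(p(x)d)\rceil$ independent such attempts. ∎

## 5 Detailed description of the algorithm

### 5.1 The algorithm

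For a large constant $C$, set $R=\lceil Cn^{1/3}\log^2n/\varepsilon\rceil$ and $Q=\lceil CR\log n\rceil$.

> **Algorithm `Mono-Test-Stable`$(f,\varepsilon,k)$.** Reject if any step finds a violation, and accept otherwise.
>
> 1. For each $p\in\mathcal P$, query both ends of $10Q$ forward $p$-steps from independent uniform points.
> 2. Run `Find-Negative-Coefficient`.
> 3. Run `Probe`$(x,\sqrt n)$ on $R$ independent uniform points $x$.
> 4. For each $d\in\mathcal D$, repeat $R$ times: draw a uniform $z$ and query two independent points of $N_\beta(z)$. If their values differ, run `Probe`$(\cdot,d)$ on $m_d$ fresh points of $N_\beta(z)$.
>
> Stop Steps 3 and 4 if their total number of queries reaches $CR\log^2n$.

The algorithm never rejects a monotone function, and it always makes $\tilde O((n^{1/3}+k)/\varepsilon^2)$ queries.

### 5.2 Key properties of `Mono-Test-Stable`

**Lemma 5.1.** *If $\nu_p\le1/Q$ for every $p\in\mathcal P$, then Steps 3 and 4 reach their query limit with probability at most $0.1$.*

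*Proof.* By Lemma 4.2, $p$ fires at a uniform point with probability at most $1/Q+2p\sqrt n$.

In Step 3, the probability that some $p<1/(Q\sqrt n)$ ever fires is at most $3R|\mathcal P|/Q\le0.05$. Every other $p$ contributes at most 3 to the expectation of the sum in (4). Apart from the small rates, Step 3 therefore has expected cost $O(R\log n)$.

In Step 4, the two values differ with probability at most $2\mathrm{NS}_\beta(f)=O(n^{-1/6})$, by Lemma 4.2. Since $m_d\le2n^{1/6}$, the first term of (4) contributes $O(\log n)$ per repetition in expectation. To bound the second term, suppose the probes were always run. Each probed point is then uniform, so the expected contribution is at most
$$m_d\sum_{p\in\mathcal P}\frac{1/Q+2p\sqrt n}{pd}=O\Big(\frac{\sqrt d}{n^{1/3}}\cdot\frac{n^{2/3}\log n}{d}\Big)=O(\log n).$$
These expected costs total $O(R\log^2n)$, with a constant independent of $C$. Markov's inequality finishes the proof. ∎

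**Lemma 5.2.** *If $f$ is $\varepsilon$-far from monotone and $\mathrm{NS}_{1/k}(f)\le\varepsilon/4$, the algorithm rejects with probability at least $0.8$.*

*Proof.* If some $\nu_p$ exceeds $1/Q$, Step 1 rejects with probability at least $1-e^{-10}$. Otherwise, apply Lemma 3.2. Case 1 is handled by Lemma 4.1.

For case 2, first ignore the query limit. By Lemma 4.3, one repetition of Step 3 finds a violation with probability $\Omega(r_0)$. One repetition of Step 4 with parameter $d$ does so with probability
$$\mathbf E\big[2v(z)\cdot\Omega(\min\{1,m_d\pi_d(z)\})\big]=\Omega(r_d).$$
Thus $R$ repetitions succeed with probability at least $0.9$. By Lemma 5.1, imposing the limit loses at most $0.1$. ∎

### 5.3 Final analysis of the algorithm

*Proof of Theorem 1.1.* If $\varepsilon<1/n$, use the tester of [GGL+00], whose cost is then $O(1/\varepsilon^2)$. Otherwise, if $k$ is given, use `Mono-Test-Stable` when $k\le\sqrt n$ and the tester of [KMS18] when $k>\sqrt n$.

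If $k$ is not given, estimate $\mathrm{NS}_{1/k}(f)$ for each power of two $1\le k\le\sqrt n$, using $O(\log n/\varepsilon)$ samples each. Run `Mono-Test-Stable` with the least $k$ whose estimate is at most $3\varepsilon/16$. If there is none, use [KMS18].

By Chernoff bounds, the following holds with probability at least $1-1/n$. Any chosen $k$ satisfies $\mathrm{NS}_{1/k}(f)\le\varepsilon/4$ and $k\le2\kappa_\varepsilon(f)$, and some $k$ is chosen unless $\kappa_\varepsilon(f)>\sqrt n/2$. The cost is always $\tilde O(\sqrt n/\varepsilon^2)$, so the expected query bound follows. Lemma 5.2 gives correctness. ∎

## 6 Lower bounds

Put $K=\lceil\log n\rceil$ and $\gamma=1/(16K^6)$. Call $x$ a *middle point* if $\big||x|-n/2\big|\le\sqrt n\log n$.

### 6.1 Weights with matching moments

**Lemma 6.1.** *There are distributions $\mu_{\rm yes}$ on $[0,K^2]$ and $\mu_{\rm no}$ on $\{-1\}\cup[0,K^2]$ whose first $K$ moments agree, whose second moment is $O(1)$, and with $\mu_{\rm no}(-1)=\Omega(1)$.*

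*Proof.* Let $P(y)=y(y-2)(y-3)\prod_{m=1}^K(1-y/m^2)$. Lagrange interpolation at its roots $a$ gives $F(-1)=\sum_a\lambda_aF(a)$ for every polynomial $F$ of degree at most $K$, where
$$\lambda_a=\frac{P(-1)}{(-1-a)P'(a)}.$$
Convergence of the products gives $|P(-1)|=O(1)$, and $|P'(a)|=\Omega(1)$ for $a\in\{0,2,3\}$. For $j\in[K]$,
$$|P'(j^2)|=|(j^2-2)(j^2-3)|\cdot\frac{(K-j)!\,(K+j)!}{2(K!)^2}=\Omega(j^4).$$
Hence $|\lambda_{j^2}|=O(j^{-6})$, and $\sum_a|\lambda_a|(1+a^2)=O(1)$.

Give $\mu_{\rm yes}$ mass $\max\{\lambda_a,0\}$ at each root $a$. Give $\mu_{\rm no}$ mass $\max\{-\lambda_a,0\}$ at each root, and mass 1 at $-1$. Taking $F=1$ shows that the total masses are equal, and they are $\Theta(1)$. Normalize. ∎

### 6.2 Masks

A *mask* consists of a function $\psi\colon\{0,1\}^n\to\mathbb R$ and finitely many *features* $\phi_a\colon\{0,1\}^n\to\{0,1\}$. We require that at most $n$ features are nonzero at any point, and that $\psi+\sum_a\xi_a\phi_a$ is monotone whenever all $|\xi_a|\le K$.

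Given a random mask and an integer $t$, draw the following independently of the mask and of each other:

- standard Gaussians $\xi_a$, whose values clipped to $[-K,K]$ we denote by $\bar\xi_a$;
- uniform indices $i_1,\dots,i_t\in[n]$;
- weights $\alpha_1,\dots,\alpha_t$, all from $\mu_{\rm yes}$ or all from $\mu_{\rm no}$.

Let $\bar\alpha$ be the common mean of the two weight distributions, and put
$$L(x)=\sum_{j=1}^t\alpha_jx_{i_j}-t\bar\alpha/2,\qquad Y(x)=\psi(x)+\sum_a\bar\xi_a\phi_a(x).$$
Define $f(x)=\mathbf 1[L(x)+Y(x)\ge0]$ on middle points. Set $f=0$ on points of lower weight and $f=1$ on points of higher weight. With weights from $\mu_{\rm yes}$, the function $f$ is monotone.

A coordinate $i$ is *hidden* on a set $X$ if there is a vector $b$ such that
$$\|b\|_2^2\le\gamma\qquad\text{and}\qquad x_i=\sum_ab_a\phi_a(x)\quad\text{for all }x\in X.$$
Otherwise it is *exposed* on $X$.

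**Proposition 6.2.** *Let $q\le n$, $t=o(\sqrt n)$ and $0<\eta\le1$. Suppose that:*

*(a) $K^4+\mathbf E\big[Y(x)^2\,\mathbf 1[x\text{ is a middle point}]\big]=o(\eta^2t)$, where the expectation is over $x$, the mask and $\xi$;*

*(b) for each fixed set $X$ of at most $q$ middle points, the probability that more than $n/(100t)$ coordinates are exposed on $X$ is $o(2^{-q})$.*

*Then no $q$-query algorithm $\varepsilon_0$-tests monotonicity on those functions $f$ above that are $\eta$-close to a halfspace. Here $\varepsilon_0>0$ is an absolute constant.*

*Proof.* We first check that the two distributions give valid instances.

Fix a middle point $x$. Up to a constant, $L(x)$ is a sum of $t$ independent variables, each of variance $\Omega(1)$ and bounded by $K^2$. It is independent of $Y(x)$. By Berry–Esseen,
$$\Pr[|L(x)|\le|Y(x)|]=O\big((\mathbf E|Y(x)|+K^2)/\sqrt t\big).$$
Non-middle points have measure $n^{-\omega(1)}$. By (a) and Markov's inequality, $f$ is $o(\eta)$-close to the halfspace $\mathbf 1[L\ge0]$ with probability $1-o(1)$.

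Under $\mu_{\rm no}$, with probability at least $0.99$, the indices $i_j$ are distinct, $\Omega(t)$ weights equal $-1$, $\sum\alpha_j^2=O(t)$, and $|\sum(\alpha_j-\bar\alpha)|=O(\sqrt t)$. All weights are $o(\sqrt t)$, so by Berry–Esseen the halfspace then takes each value with probability $\Omega(1)$. By Lemma 2.3, it is $2\varepsilon_0$-far from monotone for an absolute $\varepsilon_0>0$.

By Yao's principle, it now suffices to show that any deterministic tree of depth $q$ distinguishes the two distributions with advantage at most $0.03+o(1)$. We may assume that it queries only middle points. By (b) and a union bound over its leaves, at a cost of $o(1)$ we may fix a mask for which every root-to-leaf query set exposes at most $n/(100t)$ coordinates. We may also replace $\bar\xi$ by $\xi$. Indeed, a run involves at most $n^2$ Gaussians, each fresh when first encountered, so it encounters one exceeding $K$ in absolute value with probability $o(1)$.

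Change the weights from $\mu_{\rm yes}$ to $\mu_{\rm no}$ one at a time. For the $j$th change, condition on all other indices and weights. Let $\Pr_{i,\alpha}$ denote probability over $\xi$ when $(i_j,\alpha_j)=(i,\alpha)$. At $\alpha=0$ this does not depend on $i$, and we write $\Pr_0$ and $\mathbf E_0$.

Fix $i$, and stop the tree just before any query that would expose $i$. At each terminal node $\ell$ of the stopped tree, choose a vector $b^\ell$ witnessing that $i$ is hidden on the queries made so far. On those queries, adding $\alpha x_i$ has the same effect as shifting $\xi$ by $\alpha b^\ell$. Therefore
$$\Pr_{i,\alpha}[\ell]=\mathbf E_0[\mathbf 1_\ell\,\Lambda_\alpha],\qquad\Lambda_\alpha=\exp\big(\alpha\langle b,\xi\rangle-\alpha^2\|b\|_2^2/2\big),$$
where $b$ is the vector at the terminal node reached. Summing over $\ell$ gives $\mathbf E_0\Lambda_\alpha=1$ for every real $\alpha$.

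Let $G(\alpha)$ be the probability of accepting without being stopped. The formula above extends $G$ to an entire function. Since
$$|\Lambda_\alpha|\le\Lambda_{\operatorname{Re}\alpha}\exp\big(\gamma(\operatorname{Im}\alpha)^2/2\big),$$
we have $|G|\le2$ on the disc of radius $\gamma^{-1/2}=4K^3$. By Cauchy's estimates, $G$ is within $4^{-K}\le n^{-2}$ of its degree-$K$ Taylor polynomial on $[-K^2,K^2]$. Its averages under $\mu_{\rm yes}$ and $\mu_{\rm no}$ thus differ by at most $2n^{-2}$.

It remains to bound the probability of stopping. For real $|\alpha|\le K^2$,
$$\mathbf E_0\Lambda_\alpha^{2K+1}\le\exp\big((2K+1)^2K^4\gamma/2\big)\,\mathbf E_0\Lambda_{(2K+1)\alpha}\le2.$$
Splitting according to whether $\Lambda_\alpha\le e$ gives
$$\Pr_{i,\alpha}[\text{stopped for }i]\le e\Pr_0[\text{stopped for }i]+2e^{-2K}.$$
By the choice of mask, the average over $i$ of $\Pr_0[\text{stopped for }i]$ is at most $1/(100t)$. Each of the $t$ changes therefore alters the acceptance probability by at most $e/(100t)+4n^{-2}$. ∎

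### 6.3 Functions close to a halfspace

We prove Theorem 1.2. Let $M$ be the largest power of two that is at most $(\eta^4n)^{1/3}/\log^5n$, and set
$$q=\lfloor M/\log^9n\rfloor,\qquad t=\lceil M\log^5n/\eta^2\rceil,\qquad w=\lceil t\log^2n\rceil,\qquad D=n/w.$$
The theorem is trivial if $q=0$, so assume $M\ge\log^9n$. Then $Mw^2\le n$ and $t\le w=o(\sqrt n/\log n)$.

A *random term* is the conjunction of $w$ independent uniformly chosen variables. Let $g_0$ be the power of two in $[\log^2n,2\log^2n)$. Take a complete binary tree with $M/g_0$ leaves and $H\le\log n$ levels. Place $g_02^w$ independent random terms at each leaf.

For a node $u$, define $g_u$ so that there are $g_u2^w$ terms below $u$. Let $\sigma_u(x)$ be the set of indices of those terms that $x$ satisfies. The mask has one feature $\mathbf 1[\sigma_u(x)=\sigma]$ for each node $u$ and each possible set $\sigma$, and
$$\psi(x)=2K\sum_u\big(|\sigma_u(x)|-g_u\big).$$
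This is a valid mask. If $x\le y$, then $\sigma_u(x)\subseteq\sigma_u(y)$. When the inclusion is strict, the gain of at least $2K$ in $\psi$ covers any change in the coefficient at $u$.

To verify (a), write $\psi=2KH(N-M)$, where $N$ counts all satisfied terms. For a middle point with $\zeta=2|x|/n-1$, the variable $N$ is binomial with mean $M(1+\zeta)^w$, and $w|\zeta|=o(1)$. Hence $\mathbf E(N-M)^2=O(M+M^2w^2\zeta^2)$. Since $\mathbf E\zeta^2=1/n$ and $Mw^2\le n$, the expectation in (a) is $O(M\log^4n)=o(\eta^2t)$.

To verify (b), fix $X$. Call $x,y\in X$ *$u$-twins* if $\sigma_u(x)=\sigma_u(y)$. Put $\ell_u=CD\log n/g_u$ for a large constant $C$. Call $u$ *good* if there is a set $S_u$ of at most $D$ coordinates such that any two $u$-twins differ in at most $\ell_u$ coordinates outside $S_u$. Otherwise call $u$ *bad*.

**Claim 6.3.** *A node $u$ is bad with probability $\exp(-\Omega(g_u))$.*

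*Proof.* Suppose $u$ is bad. Repeatedly choose a pair of twins that differ in more than $\ell_u$ new coordinates. This yields at most $D/\ell_u+1$ pairs which together differ in more than $D$ coordinates. The number of possible such lists is at most $(q^2+1)^{D/\ell_u+1}\le n2^{g_u/C}$.

Fix a list, and let $U$ consist of $\lceil D\rceil$ of its differing coordinates. For each $j\in U$, choose a point $x^j$ in the list whose $j$th bit is 1 and whose partner's $j$th bit is 0. Suppose exactly one of a term's $w$ indices lies in $U$, say $j$, and its other indices are ones of $x^j$. Then $x^j$ satisfies the term and its partner does not. Since $\sqrt n\log n\le D$ and $|U|\le2D$, a random term has this form with probability at least
$$\frac{w|U|}{n}\Big(\frac12-\frac3w\Big)^{w-1}=\Omega(2^{-w}).$$
So all pairs in the list are twins with probability $\exp(-\Omega(g_u))$. A union bound finishes the proof, because $C$ is large and $g_u\ge\log^2n$. ∎

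**Claim 6.4.** *With probability $1-o(2^{-q})$, less than a $1/(4H)$ fraction of the nodes at each level are bad.*

*Proof.* Nodes at one level are independent. If they have $g_u=g$, the probability that the level fails is at most $2^{M/g}\exp(-\Omega(M/H))=\exp(-\Omega(M/\log n))$. Sum over the levels. ∎

**Claim 6.5.** *On the event of Claim 6.4, at most $(4H+2)D$ coordinates are exposed.*

*Proof.* Call a leaf *usable for $i$* if every node $u$ on its path to the root is good and has $i\notin S_u$. At most a quarter of the leaves have a bad node on their path. Also, $\sum_{u\text{ good}}|S_u|g_u/M\le HD$. Thus, for all but $4HD$ coordinates, at least half of the leaves are usable.

Fix such a coordinate $i$. Let $\rho_u$ be the fraction of its usable leaves that lie below $u$. Then $\rho_{\rm root}=1$, the value at an internal node is the sum of the values at its children, and $\rho_u\le2g_u/M$.

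Order $X$, and let $p_u(x)$ be the first $u$-twin of $x$. If $u$ is good and $i\notin S_u$, let $n_{u,i}$ count the points $x\in X$ with $x_i\ne p_u(x)_i$. Otherwise put $n_{u,i}=0$, and note that $\rho_u=0$ in this case. For every node,
$$\sum_in_{u,i}\le q\ell_u.\tag{5}$$

Define functions on $X$ by
$$b_u(x)=\begin{cases}\rho_u\,p_u(x)_i&\text{if }u\text{ is a leaf},\\[2pt]\displaystyle\sum_{u'\text{ child of }u}\rho_{u'}\big(p_u(x)_i-p_{u'}(x)_i\big)&\text{otherwise}.\end{cases}$$
The set $\sigma_u(x)$ determines $\sigma_{u'}(x)$ for each child $u'$. So $b_u$ is constant on each class of $u$-twins, and its values can serve as coefficients of the features at $u$. The sum telescopes:
$$\sum_ub_u(x)=p_{\rm root}(x)_i.$$
By (5), the right side equals $x_i$ throughout $X$, except for at most $q\ell_{\rm root}\le D$ further coordinates $i$.

To bound the squared norm of the coefficients, evaluate each $b_u$ at the first point of each class. The leaves contribute at most $(M/g_0)\,q\,(2g_0/M)^2\le\gamma/2$. The internal nodes contribute at most
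$$E_i=8\sum_u(g_u/M)^2n_{u,i}.$$
By (5), $\sum_iE_i=O(HqD\log n/M)\le\gamma D/2$. Hence $E_i>\gamma/2$ for at most $D$ coordinates. All remaining coordinates are hidden. ∎

Since $(4H+2)D\le n/(100t)$, condition (b) holds. Proposition 6.2 now gives Theorem 1.2. ∎

*Proof of Corollary 1.3.* Take $\varepsilon=\min\{\varepsilon_0,\varepsilon_{c/2}\}$ and a sufficiently large $k_0$. Functions $\varepsilon/32$-close to a halfspace have $\kappa_\varepsilon\le k_0$, so Theorem 1.2 gives the first term.

For the second, let $m=\lfloor(\varepsilon k/8)^2\rfloor$. Monotone $m$-variable functions have $\mathrm{NS}_{1/k}\le\varepsilon/16$. With $O(1/\varepsilon)$ queries we can distinguish this from $\mathrm{NS}_{1/k}>\varepsilon/8$, and reject in the latter case. We then run a constant number of copies of the assumed tester on the function padded with dummy variables, and take a majority vote. This tests arbitrary $m$-variable functions, so Theorem 2.4 applies. ∎

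### 6.4 Depth-two threshold circuits

We prove Theorem 1.4, beginning with a lemma on random vectors. Given vectors $a_1,\dots,a_M$, define
$$\operatorname{cost}_m(a)=\min\Big\{1,\ \inf\Big\{\|b\|_2^2:\ \sum_{l\le m}b_la_l=a\Big\}\Big\}.$$

**Lemma 6.6.** *Let $a,a_1,\dots,a_M$ be independent and identically distributed in $\{0,1\}^q$, where $M\le n$. With probability at least $1-e^{-q}/n$ over $a_1,\dots,a_M$, we have $\mathbf E_a\operatorname{cost}_M(a)=O(q\log n/M)$.*

*Proof.* Put $y_m=\operatorname{cost}_{m-1}(a_m)$. We first show that $\sum_my_m\le q+q\log M$ always holds.

Call $a_m$ a *pivot* if it is outside the span of its predecessors. There are $r\le q$ pivots, and they contribute at most $q$. Restrict all vectors to $r$ coordinates on which the pivots are independent; this preserves linear relations. Then move the pivots to the front. The cost of a non-pivot is unchanged, because later pivots must have coefficient zero in any representation of it.

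Consider the running sum $G=\sum a_la_l^{\mathsf T}$. After the pivots, $\det G$ is a positive integer. Each further vector $a_m$ multiplies it by $1+a_m^{\mathsf T}G^{-1}a_m\ge1+y_m\ge2^{y_m}$. The final determinant is at most $M^q$, which proves the bound.

Now let $\lambda_m=\mathbf E_a\operatorname{cost}_m(a)$, which is non-increasing in $m$. Conditioned on the past, $\mathbf Ee^{-y_m}\le e^{-\lambda_{m-1}/2}$. Thus $\mathbf E\exp\big(\sum_m(\lambda_{m-1}/2-y_m)\big)\le1$. By Markov's inequality, with the stated probability, $M\lambda_M/2\le\sum_my_m+q+\ln n$. ∎

*Proof of Theorem 1.4.* Set
$$M=\lfloor\sqrt n/\log^6n\rfloor,\qquad t=\lceil M\log^5n\rceil,\qquad q=\lfloor n^{1/8}/\log^9n\rfloor,\qquad\rho=M/n,\qquad\eta=1.$$
Let $I$ be the set of integers within $3\sqrt M\log n$ of $M/2$. A *random gate* is
$$\phi_{W,\theta}(x)=\mathbf 1\Big[\sum_{j\in W}x_j\ge\theta\Big],$$
where $W$ contains each coordinate independently with probability $\rho$, and $\theta$ is uniform in $I$. The probability $p(x)$ that a random gate accepts $x$ depends only on $|x|$. Let $p_0$ be its value at weight $\lfloor n/2\rfloor$.

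The features of the mask are $M$ independent random gates $\phi_a$, and $\psi=K(\sum_a\phi_a-Mp_0)$. Every gate has weight $K+\bar\xi_a\ge0$ in $Y$, so the mask is valid. Two more gates, with large weights, enforce the values of $f$ outside the middle points. Thus $f$ has a depth-two threshold circuit with at most $M+t+3\le\sqrt n$ gates.

Flipping one bit changes $p(x)$ by at most $\rho/|I|$, so $\mathbf E(p(x)-p_0)^2=O(M/n)$. It follows that
$$\mathbf EY^2=O\big(K^2(M+M^3/n)\big)=o(t).$$
This verifies (a).

For (b), fix $X$ and apply Lemma 6.6 to the gates restricted to $X$. Assume its conclusion holds. Call $W$ *costly* if
$$\sum_{\theta\in I}\operatorname{cost}_M(\phi_{W,\theta})>\gamma/(4q).$$
By Markov's inequality, a fresh $W$ is costly with probability
$$\zeta=O\Big(\frac{|I|q^2\log n}{\gamma M}\Big)=O(\log^{-7}n).$$

Fix $i$, and put $W'=W\setminus\{i\}$ and $\Theta=\{1+\sum_{j\in W'}x_j:x\in X\}$. By a Chernoff bound, $\Theta\subseteq I$ with probability $1-o(1)$. On $X$ we have the identity
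$$x_i=\sum_{\theta\in\Theta}\big(\phi_{W'\cup\{i\},\theta}(x)-\phi_{W',\theta}(x)\big).$$
Suppose $\Theta\subseteq I$ and neither $W'$ nor $W'\cup\{i\}$ is costly. Since $|\Theta|\le q$, the triangle and Cauchy–Schwarz inequalities give a representation of $x_i$ of norm at most $2\sqrt{q\cdot\gamma/(4q)}=\sqrt\gamma$. So $i$ is hidden. As $W'$ is costly with probability at most $2\zeta$, every exposed $i$ satisfies
$$\Pr[W\text{ is costly}\mid i\in W]\ge3/4.$$

For any set $U$ of at most $1/(4\rho)$ exposed coordinates, it follows that
$$\zeta\ge\sum_{i\in U}\Pr\big[W\text{ is costly and }W\cap U=\{i\}\big]\ge|U|\rho/2.$$
Because $\zeta=o(1)$, no such $U$ has size $\lfloor1/(4\rho)\rfloor$. We may therefore take $U$ to be all exposed coordinates, and obtain $|U|\le2\zeta n/M\le n/(100t)$. This verifies (b), and Proposition 6.2 completes the proof. ∎

## References

[BB16] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. STOC 2016.

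[BRY14] P. Berman, S. Raskhodnikova and G. Yaroslavtsev. $L_p$-testing. STOC 2014.

[CCC+25] M. Chen, X. Chen, H. Cui, W. Pires and J. Stockwell. Boolean function monotonicity testing requires (almost) $n^{1/2}$ queries. arXiv:2511.04558, 2025.

[CDST15] X. Chen, A. De, R. Servedio and L.-Y. Tan. Boolean function monotonicity testing requires (almost) $n^{1/2}$ non-adaptive queries. STOC 2015.

[CMP16] M. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM 2016.

[CS19] D. Chakrabarty and C. Seshadhri. Adaptive Boolean monotonicity testing in total influence time. ITCS 2019.

[CSTW17] X. Chen, R. Servedio, L.-Y. Tan and E. Waingarten. Adaptivity is exponentially powerful for testing monotonicity of halfspaces. arXiv:1706.05556, 2017.

[CWX17] X. Chen, E. Waingarten and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. STOC 2017.

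[GGL+00] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron and A. Samorodnitsky. Testing monotonicity. *Combinatorica*, 2000.

[KMS18] S. Khot, D. Minzer and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM Journal on Computing*, 2018.

[Per04] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[PRW20] R. Pallavoor, S. Raskhodnikova and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. SODA 2020; full version arXiv:1911.06924.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.
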